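# Lower Bounds on Lattice Complexity for Representing Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous piecewise linear (CPWL) function can be assembled from its linear components by taking maxima and minima. We ask how large such an expression must be when the function has $q$ convex pieces. A formula in the literature, on which the dimension-free bounds of Chen, Garudadri, and Rao for ReLU networks rest, asserts that a maximum of $q$ minima is enough. We prove that the worst-case number of minima is $2^{\Theta(q)}$. In a fixed dimension $n$ it lies between $\Omega(q^n)$ and $\mathcal{O}(q^{n+1})$, and we determine its logarithm up to a constant factor for all $n$ and $q$. Nesting the operations does not restore a polynomial bound. Some functions require formulas of size $q^{\Omega(\log q)}$ and, at any width, $\Omega(\log^2 q)$ layers of pairwise maxima and minima. The proof encodes graph connectivity in a function with polynomially many convex pieces. All of these obstructions disappear when convex combinations of the components are admitted. Then $q$ minima do suffice, which recovers the quadratic bound on the number of ReLU neurons.

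## 1 Introduction

Networks of rectified linear units (ReLUs) compute exactly the CPWL functions (Arora et al., 2018). A standard way to turn a given CPWL function into a network is to evaluate its linear components and then select the correct value by maxima and minima. This is always possible (Ovchinnikov, 2002). The resulting *lattice representations* are also used to store control laws (Xu et al., 2016) and as a network architecture of their own (Ferlez and Shoukry, 2020).

Chen et al. (2022) took this route to bound neural complexity. For a function with $q$ convex pieces and $k$ linear components, they stated bounds of $\mathcal{O}(q^2)$ and $\mathcal{O}(kq)$ hidden neurons at depth $\mathcal{O}(\log q)$, in every input dimension. Their networks implement a formula attributed to Tarela and Martínez (1999), which has one minimum for each convex piece.

That formula can fail on a particular family of pieces, as Section 4.1 illustrates. Such a failure says little about complexity, since a different family or a different expression might be just as small. This leads to the question of the present paper.

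> *If a CPWL function has few convex pieces, does it have any small expression in maxima and minima of its own linear components?*

We show that the answer is no. Table 1 summarizes the bounds.

| Form of the expression | Worst case for $q$ pieces | Source |
|---|---|---|
| Maximum of minima of components, fixed $n$ | $\Omega(q^n)$ and $\mathcal{O}(q^{n+1})$ minima | Theorem 1 |
| Maximum of minima of components, any $n$ | $2^{\Theta(q)}$ minima | Theorem 1 |
| Nested maxima and minima of components | $q^{\Omega(\log q)}$ leaves | Theorem 2 |
| Maximum of minima of convex combinations | at most $q$ minima | Theorem 3 |

*Table 1: The cost of representing a CPWL function by maxima and minima.*

### 1.1 Key results and contributions

**Exponential bounds.** A function with $q$ pieces can require a maximum of $2^{\lfloor q/5\rfloor}$ minima, and $2^q$ minima always suffice.

**Dependence on the input dimension.** For $n\le q$, the logarithm of the worst-case number of minima is $\Theta(n\log(2q/n))$. The number is already at least quadratic in the plane.

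**Superpolynomial bounds for arbitrary nesting.** No polynomial in $q$ bounds the size of lattice formulas, and depth $\mathcal{O}(\log q)$ is impossible with pairwise operations. Any fixed number of layers requires exponentially many gates in a power of $q$.

**A corrected construction.** Algorithm 1 of Chen et al. (2022) can return a wrong network even from a minimum family of pieces. Convex combinations of the components give a correct polynomial time algorithm that meets their quadratic bounds.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2.

**Definition 1.** A function $p\colon\mathbb{R}^n\to\mathbb{R}$ is *CPWL with at most $q$ pieces* if $\mathbb{R}^n$ is a union of at most $q$ nonempty closed convex sets on each of which $p$ is affine. A *linear component* of $p$ is an affine function that equals $p$ on a nonempty open set.

We denote the distinct components by $f_1,\dots,f_k$. The pieces with nonempty interior already cover $\mathbb{R}^n$. Hence $k\le q$, and at every point $p$ agrees with some component. Our upper bounds allow pieces to overlap. The functions in our lower bounds have polyhedral pieces with disjoint interiors, so the results hold under either convention.

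**Definition 2.** A *max-min representation* of $p$ with $T$ *terms* is an identity
$$p(\mathbf{x})=\max_{i\in[T]}\ \min_{j\in\mathcal{A}_i}f_j(\mathbf{x}),\qquad \mathbf{x}\in\mathbb{R}^n,\tag{1}$$
with nonempty sets $\mathcal{A}_i\subseteq[k]$. The least possible $T$ is $\tau(p)$. The maximum of $\tau(p)$ over all CPWL functions on $\mathbb{R}^n$ with at most $q$ pieces is $\tau(n,q)$.

**Definition 3.** A *lattice circuit* for $p$ is an acyclic circuit whose inputs are linear components of $p$, whose gates take a maximum or a minimum, and whose output is $p$. Its *depth* is the largest number of gates on a path. It is *binary* if every gate has two inputs. It is a *formula* if it is a tree, in which case several leaves may carry the same component.

## 3 Bounds on lattice complexity for representing CPWL functions

### 3.1 Bounds in prior work

For a family $\mathcal{Q}$ of pieces, consider the formula
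$$p=\max_{\mathcal{X}\in\mathcal{Q}}\ \min\{f_j : f_j\ge p\text{ on }\mathcal{X}\}.\tag{2}$$
It is valid when $\mathcal{Q}$ consists of the regions on which the order of the components is constant (Ovchinnikov, 2002). There can be as many as $k!$ such regions. Xu et al. (2016) showed how to remove redundant terms, and Zanotti (2025) obtained $\mathcal{O}(k^{n+1})$ regions from the arrangement of the graphs of the components.

Chen et al. (2022), citing Theorem 4.2 of Tarela and Martínez (1999), applied (2) to an arbitrary family of convex pieces. This would give $\tau(n,q)\le q$, a formula with at most $kq$ leaves, and a binary circuit of depth $\lceil\log q\rceil+\lceil\log k\rceil$. The resulting bilinear bound has since been quoted, for example by Brandenburg et al. (2024). The validity of (2) on convex regions was examined by Xu and Wang (2019), and we do not claim the mere existence of a counterexample as new. We know of no earlier superpolynomial lower bound in terms of $q$.

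A related problem in solid modeling is to describe a polyhedron by unions and intersections of its facet half-spaces. Dobkin et al. (1993) proved that one occurrence of each half-space suffices for simple polygons, but not for all polyhedra. Dey (1991) gave polynomial bounds in three dimensions. Lower bounds are also known for networks with sign constraints on their weights (Hertrich and Loho, 2024; Bakaev et al., 2025). Those networks compute convex functions, which have lattice formulas of linear size.

### 3.2 New bounds

Proof sketches are given in Section 4 and complete proofs in Appendix B. We begin with representations of the form (1).

**Theorem 1.** *For integers $n\ge1$, $m\ge2$, and $q\ge n(4m-3)$,*
$$m^n\le\tau(n,q)\le\sum_{i=0}^{n+1}\binom{q}{i}.\tag{3}$$
*The upper bound holds for every $q$. For all $n\ge1$ and $q\ge2$, with $d=\min(n,q)$,*
$$\log\tau(n,q)=\Theta\!\left(d\log\frac{2q}{d}\right),\tag{4}$$
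*where the implied constants are absolute.*

Taking $m=2$ gives $2^{\lfloor q/5\rfloor}\le\max_n\tau(n,q)\le2^q$. For $n=2$ and $m=6$, the construction has 33 pieces and needs at least 36 terms. Given a minimum family of pieces of this function, Algorithm 1 of Chen et al. (2022) builds at most 33 terms, so its output cannot be correct.

The functions behind Theorem 1 are short when written as a minimum of maxima. One might therefore hope to recover a polynomial bound by nesting the operations differently. The next theorem excludes this.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $q$, some CPWL function with at most $q$ pieces and input dimension at most $q$ has the following properties.*

*(a) Every binary lattice circuit for it has depth at least $c\log^2q$.*

*(b) Every lattice formula for it has at least $q^{c\log q}$ leaves.*

*(c) Every lattice circuit for it of depth $d\ge2$ has at least $2^{q^{c/d}}$ gates, provided $q$ is large enough in terms of $d$.*

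Part (a) places no restriction on the width or on the reuse of intermediate values. Thus no rewiring of pairwise maxima and minima of the components attains logarithmic depth. In contrast, unrestricted ReLU networks need only two hidden layers (Brunck et al., 2026).

One additional operation removes all of these obstructions.

**Theorem 3.** *Let $p$ have pieces $\mathcal{X}_1,\dots,\mathcal{X}_q$. There are convex combinations $g_{ij}$ of its linear components such that*
$$p=\max_{i\in[q]}\ \min_{j\in[q]}g_{ij}.\tag{5}$$
*Hence $p$ is computed by a ReLU network with at most $2\lceil\log q\rceil$ hidden layers, width at most $q\lceil3q/2\rceil$, and at most $3(q+1)(2^{\lceil\log q\rceil}-1)$ hidden neurons. For rational input, Algorithm 1 finds the network in time polynomial in the input length.*

**Algorithm 1: Build a ReLU network from convex pieces.**

*Input:* Full-dimensional polyhedra $\mathcal{X}_i=\{\mathbf{x}:\mathbf{A}_i\mathbf{x}\le\mathbf{b}_i\}$ and the component $f_{c(i)}$ that equals $p$ on each.

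1. For every pair $(i,j)$, use linear programming to find nonnegative $\boldsymbol\lambda,\mu_0,\boldsymbol\mu,\nu_0,\boldsymbol\nu$ with $\sum_l\lambda_l=1$ such that $g_{ij}=\sum_l\lambda_lf_l$ satisfies, identically in $\mathbf{x}$,
$$g_{ij}-f_{c(i)}=\mu_0+\boldsymbol\mu^{\mathsf T}(\mathbf{b}_i-\mathbf{A}_i\mathbf{x}),\qquad f_{c(j)}-g_{ij}=\nu_0+\boldsymbol\nu^{\mathsf T}(\mathbf{b}_j-\mathbf{A}_j\mathbf{x}).$$
2. Compute the $q$ minima in (5) in parallel by balanced trees of ReLUs.
3. Compute their maximum by one more such tree.

Representations by auxiliary affine functions are classical (Gorokhovik and Zorko, 1994), and Theorem 3 is a short separation argument in that tradition. We include it to show what the components alone lack. It also shows that the size and depth bounds in Theorem 1 of Chen et al. (2022) are true. Their Theorem 3 is unaffected, because it needs (2) only on regions of constant order.

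### 3.3 Limitations

For fixed $n$, Theorem 1 leaves the exponent between $n$ and $n+1$. For nested formulas we have no upper bound better than $2^{\mathcal{O}(q)}$. We prove no superpolynomial size bound for lattice circuits of unrestricted depth.

Our lower bounds do not apply to general ReLU networks. In particular, they invalidate the proof of the $\mathcal{O}(kq)$ bound in Theorem 2 of Chen et al. (2022), but we neither prove nor disprove that bound when $k$ is much smaller than $q$.

## 4 Convex pieces carry information that linear components do not

Two adjacent pieces may use the same component. The hyperplane between them then helps to describe the function, although no component records it. Both of our constructions exploit such hyperplanes.

### 4.1 Two levels

Consider
$$p(x_1,x_2)=\min\{0,\ \max\{x_2-x_1,\ -x_2-x_1\}\}.$$
Its graph is a plateau with a valley that opens from the origin. The half-plane $x_1\le0$ may serve as a piece. Neither wall of the valley is nonnegative on this entire half-plane, so its term in (2) is the zero function. Since $p(1,0)=-1$, the formula fails.

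To cover the half-plane by valid terms, one must use one wall where $x_2\ge0$ and the other where $x_2\le0$. Theorem 3 avoids this choice by using the average of the walls, which is $-x_1$.

For Theorem 1, we place valleys in disjoint slabs along the $x_1$-axis. Within each slab the function depends on only one further coordinate, so the numbers of pieces add. The extended walls of all valleys cross a common region, where the numbers of choices multiply.

### 4.2 Proof sketch for arbitrary nesting

Comparing every value in a lattice circuit with a threshold turns maxima into OR gates and minima into AND gates. We use this observation to import lower bounds for Boolean circuits.

Let $G$ be a directed acyclic graph with edges $e_1,\dots,e_m$, no isolated vertices, and distinct vertices $s,t$. For $\boldsymbol\xi\in\{0,1\}^m$, let $\mathrm{Conn}_G(\boldsymbol\xi)=1$ if the edges with $\xi_i=1$ contain a path from $s$ to $t$, and let it be $0$ otherwise.

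**Lemma 1.** *There is a CPWL function $p_G$ of at most $3m+1$ variables with $\mathcal{O}(m^{14})$ pieces, and a labeling of its linear components by $0,1,\xi_1,\dots,\xi_m$, with the following property. In any lattice circuit for $p_G$, replacing the inputs by their labels, maxima by OR, and minima by AND gives a Boolean circuit for $\mathrm{Conn}_G$.*

The obvious candidate for $p_G$ is the maximum over all paths of the smallest edge weight on the path. However, it can have exponentially many convex pieces.

We instead introduce a coordinate $u$ and place the paths of $G$ at $u=0$ and its cuts at $u=1$. The function will be positive at paths and negative at cuts. As $u$ increases, we restrict the positive region by one linear inequality per edge. Each inequality says that flow on the edge forces its head to lie partly on the source side of the cut. Together they are inconsistent, so the function reaches a negative constant and can be continued by that constant.

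Each inequality is switched on within its own slab, by a function of only three linear forms. This keeps the number of pieces polynomial. Moreover, a component can be positive at a path and negative at a cut only if it names an edge of the path that leaves the cut.

Paths and cuts are the test inputs of Karchmer and Wigderson (1990). Adding one inequality at a time was suggested by lift-and-project cuts (Balas et al., 1993) and by monotone interpolation for cutting planes (Pudlák, 1997).

## 5 Broader impact

A procedure that converts a piecewise affine model by means of (2) can change the function being represented, even when the pieces are convex and as few as possible. Subdividing the pieces restores correctness but may cost exponentially many terms. Algorithm 1 keeps the two-level architecture at quadratic size.

## References

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

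E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58, 1993.

M.-C. Brandenburg, M. Grillo, and C. Hertrich. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907, 2024.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

K.-L. Chen, H. Garudadri, and B. D. Rao. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 2022.

T. K. Dey. Triangulation and CSG representation of polyhedra with arbitrary genus. *Symposium on Computational Geometry*, 1991.

D. Dobkin, L. Guibas, J. Hershberger, and J. Snoeyink. An efficient algorithm for finding the CSG representation of a simple polygon. *Algorithmica*, 10, 1993.

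J. Ferlez and Y. Shoukry. AReN: Assured ReLU NN architecture for model predictive control of LTI systems. *HSCC*, 2020.

V. V. Gorokhovik and O. I. Zorko. Piecewise affine functions and polyhedral sets. *Optimization*, 31, 1994.

J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3, 1990.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43, 2002.

P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62, 1997.

J. M. Tarela and M. V. Martínez. Region configurations for realizability of lattice piecewise-linear models. *Mathematical and Computer Modelling*, 30, 1999.

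J. Xu, T. J. J. van den Boom, B. De Schutter, and S. Wang. Irredundant lattice representations of continuous piecewise affine functions. *Automatica*, 70, 2016.

J. Xu and S. Wang. Lattice piecewise affine representations on convex projection regions. *IEEE Conference on Decision and Control*, 2019.

L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.

## Appendix A: Lemmas

The first two lemmas are known. We include a proof of Lemma 2 and use Lemma 3 as cited.

**Lemma 2** (cf. Ovchinnikov, 2002). *For a CPWL function $p$ and any $\mathbf{x},\mathbf{y}\in\mathbb{R}^n$, some linear component $f$ satisfies $f(\mathbf{x})\ge p(\mathbf{x})$ and $f(\mathbf{y})\le p(\mathbf{y})$.*

**Lemma 3.** *(a)* (Karchmer and Wigderson, 1990) *A circuit of two-input AND and OR gates that decides $s$-$t$ connectivity of an undirected graph on $N$ vertices from its edge indicators has depth $\Omega(\log^2N)$. A formula of this kind has $N^{\Omega(\log N)}$ leaves.*

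*(b)* (Håstad, 1986) *For fixed $d\ge2$, a depth-$d$ circuit of AND and OR gates with unbounded fan-in that computes the parity of $N$ bits from the bits and their negations has $2^{\Omega(N^{1/(d-1)})}$ gates.*

The next two lemmas concern the graph $G$ of Lemma 1. Write $e_i=(a_i,b_i)$, and number the edges so that every edge entering $a_i$ has index less than $i$. The coordinates are $u$, one $y_i$ for each edge, and one $z_v$ for each vertex. Put $\bar u=1-u$. Let $\mathcal{D}$ be the polytope defined by
$$0\le u\le1,\qquad0\le y_i\le\bar u,\qquad0\le z_v\le u,\qquad z_s\ge u,\qquad z_t\le0,\tag{6}$$
$$y_i\le\sum_{j:\,b_j=a_i}y_j\quad\text{whenever }a_i\ne s,\qquad\qquad\bar u\le\sum_{j:\,b_j=t}y_j.\tag{7}$$
With $\epsilon=2^{-m-1}$, define the affine functions
$$w_i=2^i(z_{b_i}+\epsilon\bar u)-y_i,\qquad\delta_i=z_{a_i}-z_{b_i}.$$

**Lemma 4.** *At every point of $\mathcal{D}$ with $1/2\le u<1$, the following hold.*

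*(a) If $w_1,\dots,w_{i-1}\ge0$ and $w_i\le0$, then both $y_i$ and $\delta_i$ lie in $[2^{-2m-1}\bar u,\ u]$.*

*(b) At least one of $w_1,\dots,w_m$ is negative.*

For $0\le i\le m$, put $u_i=16^i/(1+16^i)$, so that $u=16^i\bar u$ when $u=u_i$. Let $\Gamma=\{2^{-2},2^{-1},\dots,2^{6m}\}$. For $i\in[m]$, define
$$\kappa_i=\min_{\alpha,\beta\in\Gamma}\ \max\left\{\frac{16^i}{8}\bar u-\alpha y_i,\quad\alpha y_i-\beta\delta_i,\quad\beta\delta_i-u\right\}.\tag{8}$$

**Lemma 5.** *(a) If $u=u_{i-1}$, then $\kappa_i\ge1/6$.*

*(b) At a point of $\mathcal{D}$ with $u=u_i$, $w_1,\dots,w_{i-1}\ge0$, and $w_i\le0$, we have $\kappa_i<0$.*

## Appendix B: Proofs

We use the following observation in both constructions. If $p$ agrees at every point with a member of a finite list of affine functions, then every component of $p$ belongs to that list. Indeed, finitely many hyperplanes cannot cover a nonempty open set.

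### B.1 Proof of Lemma 1

**Construction.** Write the inequalities (6) and (7) as $\ell\ge0$ with $\ell$ affine. Let $\mathcal{L}$ consist of these $\mathcal{O}(m)$ functions and the zero function, and put $\rho=\min_{\ell\in\mathcal{L}}\ell$. Then $\rho\le0$, with equality exactly on $\mathcal{D}$. The set $\{\rho\ge-1\}$ is compact by (6).

We claim that there is $\eta\in(0,1/6]$ such that
$$\min\{\rho,w_1,\dots,w_{i-1},-w_i,\kappa_i\}\le-2\eta\quad\text{on the hyperplane }u=u_i,\text{ for each }i\in[m],\tag{9}$$
$$\min\{\rho,w_1,\dots,w_m\}\le-2\eta\quad\text{on the hyperplane }u=u_m.\tag{10}$$
Each left-hand side is negative on its hyperplane. Outside $\mathcal{D}$ this holds because $\rho<0$, and inside $\mathcal{D}$ it follows from Lemma 5(b) or Lemma 4(b). Each is also continuous and less than $-1$ outside a compact set. Its supremum is therefore negative, which proves the claim.

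For $0\le i\le m$, put $\phi_i=\min\{\rho+\eta,w_1,\dots,w_i\}$, and note that $\phi_i\le\eta$. Define
$$p_G=\begin{cases}\max\{-\eta,\phi_0\},&u\le u_0,\\[2pt]\max\{-\eta,\ \min\{\phi_{i-1},\ \max\{w_i,\kappa_i\}\}\},&u_{i-1}\le u\le u_i,\quad i\in[m],\\[2pt]-\eta,&u\ge u_m.\end{cases}\tag{11}$$

**The cases agree on their boundaries.** By distributivity, the expression for slab $i$ equals
$$\max\{-\eta,\ \phi_i,\ \min\{\phi_{i-1},\kappa_i\}\}.\tag{12}$$
At $u=u_{i-1}$, Lemma 5(a) gives $\kappa_i\ge\eta\ge\phi_{i-1}\ge\phi_i$. Thus (12) equals $\max\{-\eta,\phi_{i-1}\}$.

At $u=u_i$, inequality (9) gives $\phi_{i-1}\le-\eta$, or $\kappa_i\le-\eta$, or $w_i\ge\eta$. In the first two cases, the last entry of (12) is at most $-\eta$. In the third, it is at most $\phi_{i-1}=\phi_i$. Thus (12) equals $\max\{-\eta,\phi_i\}$.

Finally, (10) gives $\phi_m\le-\eta$ at $u=u_m$. Hence $p_G$ is well defined and continuous.

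**Number of pieces.** The function $\kappa_i$ is built from $\mathcal{O}(m^2)$ affine functions of $(u,y_i,\delta_i)$. Their pairwise equalities define $\mathcal{O}(m^4)$ planes in $\mathbb{R}^3$, and hence $\mathcal{O}(m^{12})$ convex cells on which $\kappa_i$ is affine. Intersect the preimage of each cell with slab $i$, and split it according to the sign of $w_i-\kappa_i$.

On each resulting polyhedron, $p_G$ is the maximum of $-\eta$ and a minimum of $\mathcal{O}(m)$ affine functions. Split again according to which distinct function attains the minimum, and according to whether it exceeds $-\eta$. This gives $\mathcal{O}(m)$ convex parts on which $p_G$ is affine. The same splitting handles $u\le u_0$, and $u\ge u_m$ is one piece. After discarding parts with empty interior, we have $\mathcal{O}(m^{14})$ polyhedral pieces with disjoint interiors.

**Labels.** For an $s$-$t$ path $P$, let $\mathbf{x}_P$ be the point with $u=0$, $\mathbf{z}=\mathbf{0}$, and $\mathbf{y}$ the indicator vector of $P$. For a vertex set $C$ containing $s$ but not $t$, let $\mathbf{x}_C$ be the point with $u=1$, $\mathbf{y}=\mathbf{0}$, and $\mathbf{z}$ the indicator vector of $C$. Both points lie in $\mathcal{D}$, and (11) gives
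$$p_G(\mathbf{x}_P)=\eta,\qquad p_G(\mathbf{x}_C)=-\eta.$$

Every component of $p_G$ occurs in the table below. If it occurs more than once, choose any of its labels.

| Affine function | Label | Property |
|---|---|---|
| $\ell+\eta$ for $\ell\in\mathcal{L}$; $\ w_i$; $\ 16^i\bar u/8-\alpha y_i$ | $1$ | nonnegative at every $\mathbf{x}_C$ |
| $-\eta$; $\ \beta\delta_i-u$ | $0$ | nonpositive at every $\mathbf{x}_P$ |
| $\alpha y_i-\beta\delta_i$ | $\xi_i$ | positive at $\mathbf{x}_P$ only if $e_i\in P$; negative at $\mathbf{x}_C$ only if $a_i\in C$ and $b_i\notin C$ |

Take a lattice circuit for $p_G$. Let $B$ be the monotone Boolean circuit with the same wiring and one input for each component. Fix $\boldsymbol\xi$, and call an edge $e_i$ present if $\xi_i=1$.

Suppose that the present edges contain an $s$-$t$ path $P$. Since $p_G(\mathbf{x}_P)>0$, the circuit $B$ outputs 1 when each input $f$ receives the truth value of $f(\mathbf{x}_P)>0$. By the table, every component that is positive at $\mathbf{x}_P$ has a label of value 1. By monotonicity, $B$ outputs 1 on the labels.

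Otherwise, let $C$ be the set of vertices reachable from $s$ along present edges. Since $p_G(\mathbf{x}_C)<0$, the circuit $B$ outputs 0 when each input $f$ receives the truth value of $f(\mathbf{x}_C)\ge0$. No present edge leaves $C$, so every component whose label has value 1 is nonnegative at $\mathbf{x}_C$. By monotonicity, $B$ outputs 0 on the labels. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Put $\mathcal{S}(\mathbf{x})=\{j:f_j(\mathbf{x})\ge p(\mathbf{x})\}$. By Lemma 2, the term $\min_{j\in\mathcal{S}(\mathbf{x})}f_j$ is at most $p$ everywhere, and it equals $p$ at $\mathbf{x}$. Hence $\tau(p)$ is at most the number of distinct sets $\mathcal{S}(\mathbf{x})$.

Following Zanotti (2025), consider the graphs of the $k$ components as hyperplanes in $\mathbb{R}^{n+1}$. For $h$ slightly below $p(\mathbf{x})$, the point $(\mathbf{x},h)$ lies in an open cell of their arrangement, and $\mathcal{S}(\mathbf{x})=\{j:f_j(\mathbf{x})>h\}$. This set is determined by the cell. There are at most $\sum_{i=0}^{n+1}\binom ki$ cells, and $k\le q$.

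**Construction.** Let $\mathcal{C}=\{1,3,\dots,2m-3\}$ and $M=2(m+n)$. Put $\theta_i=2(m+i-3)$ for $2\le i\le n+1$. For $c\in\mathcal{C}$ and $2\le i\le n$, define
$$v_{1,c}=|x_1-c|-1,\qquad v_{i,c}=M\max\{x_1-\theta_i-2,\ \ \theta_i-x_1+M|x_i-c|\},$$
and let
$$p=\min\Big\{0,\ \min_{i\in[n],\,c\in\mathcal{C}}v_{i,c}\Big\}.$$
The function $v_{1,c}$ is negative exactly when $c-1<x_1<c+1$. For $i\ge2$, the function $v_{i,c}$ is negative exactly when $(x_1,x_i)$ lies in the open triangle
$$\theta_i+M|x_i-c|<x_1<\theta_i+2.$$
Since $M>2$, the sets on which these functions are negative are pairwise disjoint.

The half-spaces $x_1\le0$ and $x_1\ge\theta_{n+1}$ are two pieces. The range $0\le x_1\le\theta_2$ splits into $2m-2$ pieces of unit width. In the slab $\theta_i\le x_1\le\theta_{i+1}$, the function depends only on $(x_1,x_i)$. Its $m-1$ triangles contribute three pieces each. Every triangle touches both boundaries of the slab, so the rest of the slab splits into $m$ convex pieces. The total is
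$$2m+(n-1)(4m-3)\le n(4m-3).$$

**Lower bound.** The function $p$ vanishes on the grid $\{0,2,\dots,2m-2\}^n$. In a representation (1), every term is at most $p$, and some term vanishes at each of these $m^n$ points. Suppose that one term $\psi=\min_{l\in\mathcal{A}}f_l$ vanishes at two distinct grid points $\mathbf{x},\mathbf{x}'$.

If the points differ only in the first coordinate, the segment between them contains a point where $p=-1$. But $\psi\ge0$ on the segment by concavity, a contradiction.

Otherwise $x_i\ne x_i'$ for some $i\ge2$. Choose $c\in\mathcal{C}$ between $x_i$ and $x_i'$. Define $\mathbf{y}$ by $y_1=\theta_i+1$, $y_i=c$, and $y_j=x_j$ for the remaining coordinates. Then $p(\mathbf{y})\le v_{i,c}(\mathbf{y})=-M$. Every component $f$ in the term is nonnegative at both $\mathbf{x}$ and $\mathbf{x}'$. We check the possible forms of $f$.

- If $f$ is $0$ or $\pm(x_1-c')-1$ with $c'\in\mathcal{C}$, then $f(\mathbf{y})\ge-y_1>-M$.
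- The components $M(x_1-\theta_j-2)$ are negative on the grid and cannot occur.
- Suppose that $f=M(\theta_j-x_1+\sigma M(x_j-c'))$, with $j\ge2$, $c'\in\mathcal{C}$, and $\sigma=\pm1$. At each of $\mathbf{x},\mathbf{x}',\mathbf{y}$, the first coordinate differs from $\theta_j$ by less than $M$. The integers $x_j-c'$ and $x'_j-c'$ are odd, so nonnegativity forces $\sigma(x_j-c')\ge1$ and $\sigma(x_j'-c')\ge1$. Since $y_j$ lies between $x_j$ and $x_j'$, we obtain $\sigma(y_j-c')\ge1$ and $f(\mathbf{y})>0$.

Thus $\psi(\mathbf{y})>-M\ge p(\mathbf{y})$, again a contradiction. Hence $\tau(p)\ge m^n$.

**Proof of (4).** If $n<q$, the upper bound in (3) is at most $(eq/(n+1))^{n+1}\le(eq/d)^{2d}$. If $n\ge q$, it is $2^d$.

For the lower bound with $q\ge5n$, take $m=\lfloor(q/n+3)/4\rfloor\ge\max\{2,q/(5n)\}$. For $5\le q<5n$, take $m=2$ in dimension $\lfloor q/5\rfloor$ and add unused coordinates. This gives $\log\tau(n,q)\ge\lfloor q/5\rfloor$, while $d\log(2q/d)\le2q$. For $2\le q<5$, the function $|x_1|$ gives $\tau(n,q)\ge2$. ∎

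### B.3 Proof of Theorem 2

For $N\ge2$, let $G$ have vertex set $[N]\times\{0,\dots,N\}$, with an edge from $(v,r-1)$ to $(v',r)$ for all $v,v',r\in[N]$. Put $s=(1,0)$ and $t=(2,N)$. There are $N^3$ edges, so $p_G$ has at most $C_0N^{42}$ pieces for an absolute constant $C_0$. Choose $N=\lfloor(q/C_0)^{1/42}\rfloor$. The input dimension is at most $3N^3+1\le q$ for large $q$.

By Lemma 1, a lattice circuit for $p_G$ gives a Boolean circuit for $\mathrm{Conn}_G$ with the same wiring. Constant inputs can be removed without increasing the depth, the number of gates, or the number of leaves.

For (a) and (b), give the edge from $(v,r-1)$ to $(v',r)$ the value 1 if $v=v'$, and otherwise the indicator of the undirected edge $\{v,v'\}$. The circuit now decides whether vertices 1 and 2 are connected in an undirected graph on $[N]$. Apply Lemma 3(a), with $\log N=\Theta(\log q)$.

For (c), let $\zeta_1,\dots,\zeta_N$ be bits. For $v,v'\in\{1,2\}$, give the same edge the value $\zeta_r$ if $v\ne v'$ and $1-\zeta_r$ if $v=v'$. Give all other edges the value 0. The circuit now computes parity. By Lemma 3(b), it has at least $2^{q^{1/(42d)}}$ gates once $q$ is large enough in terms of $d$. ∎

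### B.4 Proof of Theorem 3

The map $\mathbf{F}=(f_1-p,\dots,f_k-p)$ is affine on each piece. Fix $i,j$. The sets $\mathbf{F}(\mathcal{X}_i)$ and $-\mathbf{F}(\mathcal{X}_j)$ are convex, so every point in the convex hull $\mathcal{K}$ of their union has the form
$$\alpha\mathbf{F}(\mathbf{x})-(1-\alpha)\mathbf{F}(\mathbf{y}),\qquad\mathbf{x}\in\mathcal{X}_i,\quad\mathbf{y}\in\mathcal{X}_j,\quad0\le\alpha\le1.$$
By Lemma 2, such a point has a nonnegative coordinate. Thus $\mathcal{K}$ is disjoint from the open negative orthant. Separating these two convex sets gives a nonzero $\boldsymbol\lambda\ge\mathbf{0}$ whose inner product with every point of $\mathcal{K}$ is nonnegative. Normalize its entries to sum to 1, and put $g_{ij}=\sum_l\lambda_lf_l$. Then
$$g_{ij}\ge p\ \text{ on }\mathcal{X}_i,\qquad g_{ij}\le p\ \text{ on }\mathcal{X}_j.\tag{13}$$
Consequently, $\min_jg_{ij}$ is at most $p$ everywhere and equals $p$ on $\mathcal{X}_i$. This proves (5). For polyhedral pieces, the affine form of Farkas' lemma shows that (13) is equivalent to the solvability of the equations in Step 1 of Algorithm 1.

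Lemma 2 of Chen et al. (2022), which does not depend on (2), constructs in polynomial time a ReLU network for the maximum or minimum of $q$ affine functions. It has $\lceil\log q\rceil$ hidden layers, width at most $\lceil3q/2\rceil$, and at most $3(2^{\lceil\log q\rceil}-1)$ hidden neurons. Running $q$ such networks in parallel and composing with one more gives the stated bounds. The remaining work consists of $q^2$ linear programs of polynomial size. ∎

### B.5 Proof of Lemma 2

For $\lambda\in[0,1]$, put
$$g(\lambda)=p((1-\lambda)\mathbf{x}+\lambda\mathbf{y})-(1-\lambda)p(\mathbf{x})-\lambda p(\mathbf{y}).$$
This function is continuous and piecewise affine, with $g(0)=g(1)=0$. There is a closed interval of positive length on which $g$ is affine, is nonincreasing, and has a zero. This is clear if $g$ vanishes identically. If $g(\lambda_0)>0$, take a short interval ending at the first zero after $\lambda_0$. If $g(\lambda_0)<0$, take a short interval starting at the last zero before $\lambda_0$.

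Some component $f$ agrees with $p$ at two parameter values in this interval, and hence throughout it. The affine extension of $g$ from the interval is nonnegative at 0 and nonpositive at 1. Its values there are $f(\mathbf{x})-p(\mathbf{x})$ and $f(\mathbf{y})-p(\mathbf{y})$. ∎

### B.6 Proof of Lemma 4

(a) We first show that
$$y_i\le(2^i-1)(z_{a_i}+\epsilon\bar u).\tag{14}$$
If $a_i=s$, this follows from $y_i\le\bar u\le u=z_s$. Otherwise, each edge $e_j$ entering $a_i$ has $j<i$, so $w_j\ge0$ gives $y_j\le2^j(z_{a_i}+\epsilon\bar u)$. Summing and using (7) proves (14).

The assumption $w_i\le0$ gives $y_i\ge2^i(z_{b_i}+\epsilon\bar u)\ge\epsilon\bar u$. Combining its first inequality with (14) yields
$$2^i\delta_i\ge z_{a_i}+\epsilon\bar u\ge\epsilon\bar u.$$
Hence both $y_i$ and $\delta_i$ are at least $2^{-m}\epsilon\bar u=2^{-2m-1}\bar u$. Both are at most $u$ by (6).

(b) If every $w_j$ were nonnegative, then (7) and $z_t=0$ would give
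$$\bar u\le\sum_{j:\,b_j=t}2^j\epsilon\bar u\le(2^{m+1}-2)\epsilon\bar u<\bar u,$$
a contradiction. ∎

### B.7 Proof of Lemma 5

(a) For every $\alpha,\beta$, the three entries in (8) sum to $16^i\bar u/8-u$. At $u=u_{i-1}$, this sum equals $u_{i-1}\ge1/2$. Their maximum is therefore at least $1/6$.

(b) At $u=u_i$, we have $16^i\bar u/8=u/8$ and $\bar u\ge2^{-4m}u$. Lemma 4(a) places $y_i$ and $\delta_i$ in $[2^{-6m-1}u,\ u]$. There are therefore $\alpha,\beta\in\Gamma$ with
$$\frac u8<\alpha y_i\le\frac u4<\beta\delta_i\le\frac u2.$$
For this pair, all three entries in (8) are negative. ∎
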